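\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xmax}{x_{\sf max}}
\newcommand{\bmax}{b_{\sf max}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\op}{{\rm op}}
\newcommand{\supp}{\operatorname{supp}}

\title{Private High-dimensional Model Selection at the\\
Optimal Signal Strength in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of an $s$-sparse regression model under differential
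privacy (DP), for a fixed bounded $n\times p$ design. Roy, Wang and Tewari
obtained recovery when the smallest signal is of order
$\{\max(1,s/\varepsilon)(\log p)/n\}^{1/2}$, and asked whether the factor
$\sqrt s$ is needed. Under a sparse Riesz condition on $O(s)$ columns, for
$\varepsilon\le1$ and $p^{-O(1)}\le\delta\le\varepsilon/16$, we show that the
threshold for $(\varepsilon,\delta)$-DP recovery with probability $1-O(p^{-2})$
is, up to constants,
\[
\sqrt{\frac{\log p}{n}}+\frac{\sqrt s\,\log(\varepsilon/\delta)}{n\varepsilon}.
\]
The algorithm that attains it is private and runs in polynomial time on every
dataset. It needs no irrepresentability or weak-correlation condition. The lower
bound applies to all private algorithms. We also give a pure DP algorithm that
runs in nearly linear time, with privacy term $s\log(2s)\log p/(n\varepsilon)$.
\end{abstract}

\section{Introduction}

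This paper asks how strong the signals in a sparse regression must be before a
private and efficient algorithm can locate them. The data
$D=\{(x_i,y_i)\}_{i=1}^n$ follow the model
\begin{equation}\label{eq:model}
y=X\beta+w .
\end{equation}
Here $X\in\R^{n\times p}$ is a fixed matrix with rows $x_i^\top$, and $n<p$. The
errors $w_i$ are i.i.d., centered and $\sigma$-sub-Gaussian. The support
$\gamma^*$ of $\beta$ has known size $s$, and the task is to output $\gamma^*$.
We write $\bmin=\min_{j\in\gamma^*}|\beta_j|$.

Without privacy, the required signal strength is
$\bmin\asymp\sigma\sqrt{(\log p)/n}$. Concave penalties reach this level on
correlated designs where the Lasso selects the wrong model \cite{Zhang,WLZ,LW}.
With privacy, Roy, Wang and Tewari \cite{RWT} proved that an exponential
mechanism over subsets succeeds when
\begin{equation}\label{eq:old}
\bmin\gtrsim\sqrt{\max\{1,s/\varepsilon\}\,\frac{\log p}{n}} .
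\end{equation}
To make it efficient they use a Metropolis--Hastings chain. Their mixing bound
needs a further restriction on the correlation between active and inactive
features. Their privacy guarantee for the chain depends on mixing, so it also
depends on the statistical assumptions. They leave open whether the factor
$\sqrt s$ in \eqref{eq:old} is necessary.

Our contributions are the following. As in \cite{RWT}, this summary treats
$\sigma$, the sparse eigenvalues, and the bounds on the data and on
$\norm\beta_1$ as constants.
\begin{enumerate}
\item We give an $(\varepsilon,\delta)$-DP algorithm that, for
$\varepsilon\le1$ and $\delta\le\varepsilon/16$, recovers $\gamma^*$ when
\begin{equation}\label{eq:new}
\bmin\gtrsim\sqrt{\frac{\log p}{n}}
+\frac{\sqrt s\,\log(\varepsilon/\delta)}{n\varepsilon}
\end{equation}
(Theorem~\ref{thm:main}). Privacy and polynomial running time hold for every
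dataset. Recovery needs a sparse Riesz condition on $O(s)$ columns, with any
fixed condition number.

\item We prove that \eqref{eq:new} is necessary, up to constants, for recovery
with probability $1-O(p^{-2})$ when $\delta\ge p^{-O(1)}$
(Theorem~\ref{thm:lower}). This answers the question of \cite{RWT}. The factor
$\sqrt s$ can be removed from the $n^{-1/2}$ term, and it is unavoidable in the
$(n\varepsilon)^{-1}$ term.

\item For pure DP we give a nearly linear time algorithm whose privacy term is
$s\log(2s)\log p/(n\varepsilon)$ (Theorem~\ref{thm:pure}). Compared with
\eqref{eq:old}, this divides the sample size due to privacy by a factor of order
at least $s/\log(2s)$.
\end{enumerate}

The main algorithm runs a nonconvex thresholded gradient method without noise.
It then certifies that changing a few records would hardly move any iterate. The
certificate inspects only polynomially many submatrices, which the iterates
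single out, so it never has to verify the sparse Riesz condition. The lower
bound uses a well-conditioned design in which only $O(n/s)$ records distinguish
any two of the candidate models.

\subsection{Comparison with Prior Related Works}

Early private selection methods used resampling \cite{KST}, stability of the
Lasso \cite{TS}, and penalized likelihood \cite{Lei}. Prastakos, Behdin and
Mazumder \cite{PBM} replace the chain of \cite{RWT} by integer programming. Their
signal conditions are no weaker than \eqref{eq:old}. Table~\ref{tab} lists the
fixed-design results closest to ours. Private iterative hard thresholding
\cite{CWZ} has $\ell_2$ guarantees, but deducing selection from these requires
$\bmin\gtrsim\sqrt{(s\log p)/n}$ even when $\varepsilon$ is large. Chen,
Sridharan and Steurer \cite{CSS} obtain a privacy cost linear in $s$ under pure
DP in polynomial time, for $\ell_2$ estimation of a sparse mean.

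The closest recent work is that of Gu and Cai \cite{GC}, who study random
designs. They sharpen the approach of Thakurta and Smith \cite{TS} by certifying
the optimality conditions of the Lasso, and they prove nearly matching minimax
bounds. Their efficient procedure succeeds only if the Lasso itself selects
$\gamma^*$, which calls for an irrepresentability condition \cite{ZY}. Its
margins are governed by the $\ell_\infty$ operator norms of
$\widehat\Sigma_{\gamma^*\gamma^*}^{-1}$ and
$\widehat\Sigma_{(\gamma^*)^c\gamma^*}$, where $\widehat\Sigma=X^\top X/n$. When
these norms are bounded the margins carry no factor of $s$, and on such designs
their procedure needs less signal than ours. Under a sparse Riesz condition
alone, both norms can be of order $\sqrt s$, and the Lasso can fail without any
noise. We cover all such designs, and Theorem~\ref{thm:lower} shows that no bound
free of $s$ holds for them.

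\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Private selection with a fixed design. SRC is the sparse Riesz
condition, assumed on $s$ columns in \cite{RWT,PBM} (with an identifiability
margin) and on $O(s)$ columns here. The lower bound is for failure probability
$O(p^{-2})$.}\label{tab}
\begin{tabular}{|l|l|l|c|l|}
\hline
Result & Privacy & Design & Order of $\bmin$ & Time\\ \hline\hline
\cite{RWT}, exp.\ mech. & pure & SRC &
$\sqrt{\max\{1,\frac s\varepsilon\}\frac{\log p}n}$ & exp\\
\cite{RWT}, MCMC & approx., if mixed & SRC, correlation &
$\sqrt{\max\{1,\frac s\varepsilon\}\frac{\log p}n}$ & poly\\
\cite{PBM}, top-$R$ & pure & SRC &
$\sqrt{\max\{1,\frac{s^2}\varepsilon\}\frac{\log p}n}$ & MIP\\ \hline
Theorem~\ref{thm:main} & approx. & SRC &
$\sqrt{\frac{\log p}n}+\frac{\sqrt s\log(\varepsilon/\delta)}{n\varepsilon}$ & poly\\
Theorem~\ref{thm:pure} & pure & SRC &
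$\sqrt{\frac{\log p}n}+\frac{s\log(2s)\log p}{n\varepsilon}$ & $\tilde O(np)$\\
Theorem~\ref{thm:lower} (lower) & either & SRC &
$\sqrt{\frac{\log p}n}+\frac{\sqrt s\log\min\{p,\varepsilon/\delta\}}{n\varepsilon}$
& any\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The thresholding rule is firm shrinkage
\cite{GB}, the proximal map of the minimax concave penalty \cite{Zhang}. Keeping
iterates sparse by lowering the threshold geometrically comes from
\cite{XZ,WLZ}. The release step is propose-test-release \cite{DL}, with a release
probability that reaches one as in \cite{DVGM,GC}. Stability scores built from
nested thresholds appear in \cite{BHS}. The pure DP variant uses peeling
\cite{DSZ} as in \cite{CWZ}, and the lower bound uses the coupling method of
\cite{KV,ASZ}. To our knowledge, the certificate for a whole nonconvex trajectory
and the design in the lower bound are new.

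\section{Differential Privacy}

\subsection{Preliminaries}

The sample size $n$ is public. Two datasets are \emph{neighbors} if one is
obtained from the other by replacing a single record $(x_i,y_i)$.

\begin{definition}[\cite{DR}]
A randomized algorithm $\cA$ is $(\varepsilon,\delta)$-DP if
$\pr(\cA(D)\in E)\le e^\varepsilon\pr(\cA(D')\in E)+\delta$ for all neighbors
$D,D'$ and all events $E$. The case $\delta=0$ is called pure DP.
\end{definition}

In \cite{RWT} neighbors differ by adding or deleting a record. Deleting a record
has the same effect on our algorithms as replacing it by $(0,0)$. Conversely, a
replacement is a deletion followed by an addition, so our lower bound transfers
with other constants. Running times count operations on real numbers.

\subsection{Privacy Mechanisms}\label{sec:mech}

We use three standard facts \cite{DR}. Suppose each of several statistics changes
by at most $\Delta$ between neighbors. Releasing one of them with Laplace noise
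of scale $\tau$ is $(\Delta/\tau,0)$-DP. Adding independent noise of this kind to
all of them and releasing the index of the largest is $(2\Delta/\tau,0)$-DP.
Privacy parameters add under adaptive composition.

We also use the following form of propose-test-release. For $\delta>0$ put
\begin{equation}\label{eq:N}
N=2\left\lceil\frac1\varepsilon\log\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big)
\right\rceil .
\end{equation}
If $\varepsilon\le1$ and $\delta\le\varepsilon/16$, then
$N\asymp\varepsilon^{-1}\log(\varepsilon/\delta)$. Define
\[
f(k)=\frac{e^{\varepsilon k}-1}{2(e^{\varepsilon N/2}-1)}\quad(0\le k\le N/2),
\qquad f(k)=1-f(N-k)\quad(N/2\le k\le N).
\]
Thus $f(0)=0$ and $f(N)=1$.

\begin{lemma}\label{lem:ptr}
Let $\widehat\gamma(D)$ be a deterministic selector and let
$k(D)\in\{0,\dots,N\}$. Suppose that for all neighbors $D,D'$ with $k(D)\ge1$ we
have $k(D')\ge k(D)-1$ and $\widehat\gamma(D')=\widehat\gamma(D)$. Then
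returning $\widehat\gamma(D)$ with probability $f(k(D))$, and the symbol $\bot$
otherwise, is $(\varepsilon,\delta)$-DP.
\end{lemma}

\section{Selection by Thresholded Gradient Steps}

The algorithms take public numbers $0<\kappa_-\le\kappa_+$, a covariate bound
$\xmax$, a noise bound $W$, a coefficient bound $\bmax$ and a target signal level
$\beta_*$. We assume $e^{-p}\bmax\le\beta_*\le\bmax$. Set
\[
q=\frac1{\lceil4\kappa_+/\kappa_-\rceil},\qquad m=\frac{17s}{q^2},\qquad
\lambda=\frac{q\beta_*}2,\qquad \lambda_t=\max\{(1-q)^t\bmax,\lambda\},
\]
and suppose $2m\le p$. Let $T_0$ be the first $t$ with $\lambda_t=\lambda$, and
let
\[
T=T_0+1+\lceil q^{-1}\log(4\sqrt s/q)\rceil,\qquad
R_t=W+m\xmax\lambda_{t-1}.
\]
In this section $C$ denotes a constant that depends only on $\kappa_+/\kappa_-$,
and so do the constants in $O(\cdot)$. With $L_*=\log(2s\bmax/\beta_*)$ we have
$T\le CL_*$, and also $T\le p^2$.

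Let $\psi_t$ clip a real number to $[-2R_t,2R_t]$, and let
\[
\cT_t(z)=\operatorname{sign}(z)\min\{|z|,\ (1+q)(|z|-\lambda_t)_+\},
\]
applied to vectors coordinatewise. The map $\cT_t$ is $(1+q)$-Lipschitz and moves
its argument by at most $\lambda_t$. It vanishes exactly on
$[-\lambda_t,\lambda_t]$, and it is the identity for $|z|\ge(1+1/q)\lambda_t$.
Starting from $\theta_0=0$, compute for $t=1,\dots,T$
\begin{equation}\label{eq:iter}
z_t=\theta_{t-1}+\frac1{n\kappa_+}\sum_{i=1}^n
x_i\,\psi_t(y_i-x_i^\top\theta_{t-1}),\qquad \theta_t=\cT_t(z_t).
\end{equation}
The selected model is $\widehat\gamma(D)=\supp(\theta_T)$.

\subsection{Stability Certificate}

Write $M=I-X^\top X/(n\kappa_+)$. For $h\in[0,1]$ put $A_0(h)=\emptyset$ and, for
$t\ge1$,
\[
A_t(h)=\{j:|z_{t,j}|>(1-h/2)\lambda_t\},\qquad
I_t(h)=\{i:|y_i-x_i^\top\theta_{t-1}|>(2-h)R_t\}.
\]
The first set holds the features that are active or nearly so. The second holds
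the records that are clipped or nearly so.

\begin{definition}\label{def:cert}
Let $k\in\{1,\dots,N\}$ and $h=k/N$. A dataset is \emph{certified at level $k$}
if the following hold for all $t=1,\dots,T$:
\begin{enumerate}[label=\textup{(C\arabic*)},itemsep=0pt]
\item $|A_t(h)|<m$;
\item $\norm{M_{UU}}_\op\le1-(3+h)q$ for each set
$U=A_{t-1}(h)\cup A_t(h)\cup\{j\}$, $j\in[p]$;
\item $|I_t(h)|\le N-k$;
\item no $j$ satisfies $(1-h/2)\lambda<|z_{T,j}|\le(1+h/2)\lambda$.
\end{enumerate}
Every dataset is certified at level $0$. The largest certified level is $k(D)$.
\end{definition}

Condition (C2) makes the iteration contract along its own path. The extra index
$j$ controls the features outside $A_t(h)$, which therefore cannot become active
on a neighboring dataset. This gives the next lemma, whose only requirement on
the data is boundedness.

\begin{assumption}\label{as:bound}
Every record satisfies $\norm{x_i}_\infty\le\xmax$.
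\end{assumption}

The bound can be enforced by clipping. The responses are unrestricted.

\begin{lemma}[Stability]\label{lem:stable}
Let Assumption~\ref{as:bound} hold, and suppose the public parameters satisfy
\begin{equation}\label{eq:key}
10\sqrt m\,N\xmax R_t\le q\,n\kappa_+\lambda_t\qquad(1\le t\le T).
\end{equation}
If $D$ is certified at level $k\ge1$, then each neighbor $D'$ is certified at
level $k-1$, and $\widehat\gamma(D')=\widehat\gamma(D)$.
\end{lemma}

\subsection{Differentially Private Selection and Utility Analysis}

\paragraph{Algorithm 1.} Run \eqref{eq:iter} and compute $k(D)$. Return
$\widehat\gamma(D)$ with probability $f(k(D))$, and return $\bot$ otherwise.

\medskip
The following conditions are used only for utility.

\begin{assumption}\label{as:model}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\norm\beta_2\le\bmax$.
\item For every $U\subset[p]$ with $|U|\le2m$, the eigenvalues of
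$X_U^\top X_U/n$ lie in $[\kappa_-,\kappa_+]$.
\item $\pr(\norm w_\infty>W)\le p^{-2}$.
\end{enumerate}
\end{assumption}

Part (a) is weaker than the $\ell_1$ bound in \cite{RWT}. Part (c) always holds
with $W=\sigma\sqrt{8\log p}$. Part (b) is the sparse Riesz condition \cite{ZH}.
It is stronger than the version in \cite{RWT}, which concerns $s$ columns,
although passing from their identifiability margin to $\bmin$ already involves
$2s$ columns. We do not use their correlation assumption.

\begin{theorem}[Approximate DP]\label{thm:main}
Let Assumption~\ref{as:bound} hold, let $\varepsilon,\delta>0$, and suppose
\begin{equation}\label{eq:n}
n\ge\frac C{\kappa_-}\left\{\frac{\sigma^2\log p}{\beta_*^2}
+\xmax\Big(\frac W{\beta_*}+\xmax s\Big)\sqrt s\,N\right\}.
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item Algorithm 1 is $(\varepsilon,\delta)$-DP. On every dataset it takes
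$O(L_*(nps+ps^3)\log N)$ operations.
\item Under model \eqref{eq:model} and Assumption~\ref{as:model}, if
$\bmin\ge\beta_*$, it returns $\gamma^*$ with probability at least $1-2p^{-2}$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:n} involves only public numbers. One may take the smallest
$\beta_*$ that satisfies it, so $\bmin$ need not be known.

For pure DP we replace the certificate by noise.

\paragraph{Algorithm 2.} Let $\tau_t=q\lambda_t/(60\log p)$. At step $t$, compute
$z_t$ as in \eqref{eq:iter}. Build a set $J_t$ in $m$ rounds. Each round adds the
unchosen index that maximizes $|z_{t,j}|$ plus fresh Laplace noise of scale
$\tau_t$. Draw a vector $\xi_t$ of independent Laplace variables of scale
$\tau_t$. Set $\theta_{t,j}=\cT_t(z_{t,j}+\xi_{t,j})$ for $j\in J_t$, and
$\theta_{t,j}=0$ otherwise. Return $\supp(\theta_T)$.

\begin{theorem}[Pure DP]\label{thm:pure}
Let Assumption~\ref{as:bound} hold, and suppose
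\begin{equation}\label{eq:npure}
n\ge\frac C{\kappa_-}\left\{\frac{\sigma^2\log p}{\beta_*^2}
+\xmax\Big(\frac{W\log(2s)}{\beta_*}+\xmax sL_*\Big)
\frac{s\log p}\varepsilon\right\}.
\end{equation}
Then Algorithm 2 is $(\varepsilon,0)$-DP and takes $O(L_*np)$ operations. The
conclusion of Theorem~\ref{thm:main}\textup{(b)} holds for it as well.
\end{theorem}

Under the boundedness assumptions of \cite{RWT}, both sample size conditions
become conditions on the signal alone.

\begin{corollary}\label{cor:source}
Assume model \eqref{eq:model}, Assumptions~\ref{as:bound} and
\ref{as:model}\textup{(b)}, $|y_i|\le r$, $\norm\beta_1\le\bmax$ and
$\varepsilon\le p$. Put $B=\xmax(r+\xmax\bmax)/\kappa_-$. With public choices of
$W$ and $\beta_*$, Algorithms 1 and 2 have the privacy stated above, and they
return $\gamma^*$ with probability at least $1-2p^{-2}$ if, respectively,
\[
\bmin\ge C\left\{\sigma\sqrt{\frac{\log p}{\kappa_-n}}+\frac{B\sqrt s\,N}n\right\},
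\qquad
\bmin\ge C\left\{\sigma\sqrt{\frac{\log p}{\kappa_-n}}
+\frac{Bs\log(2s)\log p}{n\varepsilon}\right\}.
\]
\end{corollary}

\paragraph{Cost of privacy.} Take $\varepsilon\le1$ and $\delta=p^{-O(1)}$, and
treat the bounds as constants. The sample sizes due to privacy in
\eqref{eq:old}, Algorithm 2 and Algorithm 1 are
\[
\frac{s\log p}{\varepsilon\bmin^2},\qquad
\frac{s\log(2s)\log p}{\varepsilon\bmin},\qquad
\frac{\sqrt s\log p}{\varepsilon\bmin}.
\]
Since $\bmin\le\bmax/s$, the savings are at least of order $s/\log(2s)$ and
$s^{3/2}$. Condition \eqref{eq:old} reaches the non-private rate once
$\varepsilon\gtrsim s$. Algorithm 1 reaches it once
$\varepsilon\gtrsim\sqrt{(s\log p)/n}$.

\begin{remark}
The chain of \cite{RWT} can be exponentially slow on designs covered here. Let
$s=2$ and $y=\beta_*(X_1+X_2)$. Support $X_1,\dots,X_4$ on half of the rows, with
$\widehat\Sigma_{jj}=1$, $\widehat\Sigma_{12}=\widehat\Sigma_{34}=0$, and
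$\widehat\Sigma_{jk}=0.45$ for $j\in\{1,2\}$, $k\in\{3,4\}$. Let the other columns
be random signs on the other half. The model $\{3,4\}$ has residual sum of
squares $0.38n\beta_*^2$, and every model one swap away has at least
$0.74n\beta_*^2$. So a step leaves $\{3,4\}$ with probability at most
$\exp(-0.36\varepsilon n\beta_*^2/\Delta_K)$, where $\Delta_K$ is their
sensitivity bound.
\end{remark}

\section{A Matching Lower Bound}

The lower bound rests on a design whose sparse eigenvalues are bounded, but in
which certain directions are visible to very few records.

\begin{lemma}\label{lem:design}
There is a universal $C_0$ with the following property. Let $d\ge2$ be a power of
two, let $H$ be the symmetric orthogonal Walsh--Hadamard matrix of order $d$, and
let $C_0(K+d)\log p\le n<p$. Then there is a matrix $X\in[-3,3]^{n\times p}$,
with column blocks of sizes $d$, $d$ and $p-2d$, such that:
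\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item for each $l\in[d]$, there are $\lfloor n/(2d)\rfloor$ rows ``of type $l$''
equal to $(\sqrt d\,He_l,0,0)$;
\item every other row has the form $(g,Hg,\omega)$ with
$\omega\in\{\pm1\}^{p-2d}$;
\item for $|U|\le K$, the eigenvalues of $X_U^\top X_U/n$ lie in $[1/16,3]$.
\end{enumerate}
\end{lemma}

Moving $\beta$ along $(-He_l,e_l,0)$ switches on a new feature. The move changes
the mean response only in the rows of type $l$, and privacy limits what can be
learned from so few rows.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,C_0>0$ such that the following holds. Let
$s\ge3$, $K\ge1$, $C_0(K+s)\log p\le n<p$, $0<\alpha\le1/16$ and
$0\le\delta\le\varepsilon/16$. There are a design $X\in[-3,3]^{n\times p}$
satisfying Lemma~\ref{lem:design}\textup{(c)} and a centered noise law on
$[-\sigma,\sigma]$ with this property. If an $(\varepsilon,\delta)$-DP algorithm
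returns $\gamma^*$ with probability at least $1-\alpha$ for every $\beta$ with
$s$ nonzero entries, all in $[\beta_*,3\beta_*]$, then
\[
\beta_*\ge c\,\sigma\left\{\sqrt{\frac{\log p}n}
+\frac{\sqrt s}{n\varepsilon}
\min\Big(\log\frac s\alpha,\ \log\frac\varepsilon\delta\Big)\right\}.
\]
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Fix $A,\sigma,\bmax>0$, $\xmax\ge3$, $0<\kappa_-\le1/16$, $\kappa_+\ge3$ and
$r\ge\sigma+3\bmax$. There are $c_1,C_1>0$, depending only on these numbers, such
that the following holds. Let $s\ge3$, $C_1s\log p\le n<p$, $\varepsilon\le1$,
$p^{-A}\le\delta\le\varepsilon/16$ and $\beta_*\le\bmax/(3s)$. Consider all models
satisfying the assumptions of Corollary~\ref{cor:source} with $\bmin\ge\beta_*$,
and let $\rho$ be the right side of \eqref{eq:new}.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\beta_*\ge C_1\rho$, a polynomial-time $(\varepsilon,\delta)$-DP
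algorithm returns $\gamma^*$ with probability at least $1-2p^{-2}$ in each of
these models.
\item If $\beta_*\le c_1\rho$, no $(\varepsilon,\delta)$-DP algorithm does so,
whatever its running time.
\end{enumerate}
\end{corollary}

The restriction $\beta_*\le\bmax/(3s)$ costs only a constant, since the class is
empty for $\beta_*>\bmax/s$.

\section{Conclusion}

For fixed designs with bounded sparse eigenvalues and polynomially small
$\delta$, we have found the signal strength needed for private model selection up
to constants. A polynomial-time algorithm attains it, and its privacy does not
depend on the regression model.

Three questions remain. Under pure DP our upper and lower bounds on the privacy
term differ by a factor $\sqrt s\log(2s)$. The term of order $s^{3/2}N$ in
\eqref{eq:n} is absorbed when $\norm\beta_1$ is bounded, but we do not know
whether it is needed for large coefficients. Finally, our upper bounds assume the
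sparse Riesz condition on $O((\kappa_+/\kappa_-)^2s)$ columns, and it would be
useful to know how far this order can be reduced in polynomial time.

\appendix

\section{Proof of Main Results}

We repeatedly use $q\le1/4$ and $(1-q)\lambda_{t-1}\le\lambda_t\le\lambda_{t-1}$.
These give
\begin{equation}\label{eq:elem}
(1-4q)\lambda_{t-1}\le(1-3q)\lambda_t,\qquad
(1-3q)\lambda_{t-1}\le(1-2q)\lambda_t,\qquad
R_t\le W+2m\xmax\lambda_t .
\end{equation}

\subsection{Proof of Stability (Lemma \ref{lem:stable})}

Primes denote quantities computed from $D'$. Let $h=k/N$, $h'=h-1/N$ and
$u_t=\theta'_t-\theta_t$. We show by induction that
\begin{equation}\label{eq:ind}
\supp(u_t)\subset A_t(h),\qquad \norm{u_t}_2\le\lambda_t/(2N).
\end{equation}
This holds for $t=0$. Assume it for $t-1$. By (C1), every record satisfies
\begin{equation}\label{eq:res}
|x_i^\top u_{t-1}|\le\xmax\sqrt m\,\lambda_{t-1}/(2N)\le R_t/N .
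\end{equation}

We pass from $z_t$ to $z'_t$ in two steps. First replace $\theta_{t-1}$ by
$\theta'_{t-1}$ and keep the data $D$. For $i\notin I_t(h)$, neither residual is
clipped, by \eqref{eq:res} and $h\ge1/N$. The clipped residual then changes by
exactly $-x_i^\top u_{t-1}$. For $i\in I_t(h)$, the change differs from
$-x_i^\top u_{t-1}$ by at most $R_t/N$, because $v\mapsto v-\psi_t(v)$ is
$1$-Lipschitz. By (C3) there are at most $N$ such records. Next replace $D$ by
$D'$. This changes each coordinate of the sum in \eqref{eq:iter} by at most
$4\xmax R_t$. Altogether, by \eqref{eq:key},
\[
z'_t-z_t=Mu_{t-1}+\eta_t,\qquad
\norm{\eta_t}_\infty\le\frac{5\xmax R_t}{n\kappa_+}
\le\frac{q\lambda_t}{2N\sqrt m}.
\]
Fix any $j\in[p]$ and put $J=A_t(h)\cup\{j\}$, so that $|J|\le m$. By (C2), the
induction hypothesis and \eqref{eq:elem},
\begin{equation}\label{eq:J}
\norm{(z'_t-z_t)_J}_2\le(1-3q)\frac{\lambda_{t-1}}{2N}+\frac{q\lambda_t}{2N}
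\le(1-q)\frac{\lambda_t}{2N}.
\end{equation}
Since $j$ was arbitrary,
\begin{equation}\label{eq:sup}
\norm{z'_t-z_t}_\infty\le\lambda_t/(2N),\qquad\text{and hence}\qquad
A'_t(h')\subset A_t(h).
\end{equation}
In particular both $\theta_t$ and $\theta'_t$ are supported in $A_t(h)$. As
$\cT_t$ is $(1+q)$-Lipschitz, \eqref{eq:J} gives
$\norm{u_t}_2\le(1+q)(1-q)\lambda_t/(2N)$. This proves \eqref{eq:ind}.

We now check the conditions for $D'$ at level $k-1$. Condition (C1) follows from
\eqref{eq:sup}. Each set $U'$ in (C2) lies in the corresponding set $U$ for $D$,
and $|U|\le2m$. Therefore
\[
\norm{M'_{U'U'}}_\op\le\norm{M_{UU}}_\op+\frac{2m\xmax^2}{n\kappa_+}
\le1-(3+h)q+\frac qN=1-(3+h')q,
\]
where we used \eqref{eq:key} and $R_t\ge m\xmax\lambda_t$. By \eqref{eq:res}, an
index in $I'_t(h')$ either lies in $I_t(h)$ or belongs to the replaced record.
This gives (C3). Finally, by (C4) and \eqref{eq:sup}, each $j$ satisfies one of
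\[
|z_{T,j}|\le(1-h/2)\lambda\ \text{ and }\ |z'_{T,j}|\le(1-h'/2)\lambda,
\]
\[
|z_{T,j}|>(1+h/2)\lambda\ \text{ and }\ |z'_{T,j}|>(1+h'/2)\lambda.
\]
This gives (C4) for $D'$, and also $\supp(\theta'_T)=\supp(\theta_T)$. \qed

\subsection{Convergence of the Iteration}

To treat both algorithms together, consider the recursion started at
$\theta_0=0$,
\begin{equation}\label{eq:noisy}
\bar z_t=\theta_{t-1}+\frac1{n\kappa_+}\sum_i
x_i\psi_t(y_i-x_i^\top\theta_{t-1})+\xi_t,\qquad\theta_t=\cT_t(\bar z_t).
\end{equation}
Here either all $\xi_t$ are zero, or they are the Laplace vectors of Algorithm 2.
We compare it with an oracle recursion that knows $\gamma^*$. Let $\Pi$ set the
coordinates outside $\gamma^*$ to zero. Put $\zeta_0=\beta$ and
\[
\zeta_t=M\Pi\zeta_{t-1}+\frac{X^\top y}{n\kappa_+}+\xi_t .
\]
Let $\mathcal E$ be the event that $\norm w_\infty\le W$ and
$\norm{\zeta_t-\beta}_\infty\le\lambda_t/4$ for all $t\le T$. Note that
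Assumption~\ref{as:model}(b) gives
\begin{equation}\label{eq:contr}
\norm{M_{UU}}_\op\le1-\kappa_-/\kappa_+\le1-4q\qquad(|U|\le2m).
\end{equation}

\begin{lemma}\label{lem:event}
Under model \eqref{eq:model} and Assumption~\ref{as:model}, if
$n\ge C\sigma^2\log p/(\kappa_-\beta_*^2)$, then
$\pr(\mathcal E^c)\le p^{-2}+6p^{-3}$.
\end{lemma}

\begin{proof}
We have $\zeta_t-\beta=M\Pi(\zeta_{t-1}-\beta)+X^\top w/(n\kappa_+)+\xi_t$. Fix
$t$ and $j$. Unrolling the recursion gives
\[
(\zeta_t-\beta)_j=\sum_{i=1}^ta_i^\top\Big(\frac{X^\top w}{n\kappa_+}+\xi_i\Big),
\qquad a_i=(\Pi M)^{t-i}e_j .
\]
The vectors $a_i$ are deterministic and supported in $\gamma^*\cup\{j\}$. By
\eqref{eq:contr}, $\norm{a_i}_2\le(1-4q)^{t-i}$.

It follows that $\norm{X\sum_ia_i}_2\le\sqrt{n\kappa_+}/(4q)$. The term involving
$w$ is thus sub-Gaussian with parameter $\sigma/(4q\sqrt{n\kappa_+})$. Its
absolute value exceeds $\lambda/8$ with probability at most
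$2\exp\{-q^2\lambda^2n\kappa_+/(8\sigma^2)\}\le2p^{-6}$.

The other term is zero, or a linear combination $S$ of independent standard
Laplace variables. By \eqref{eq:elem} its coefficient vector has Euclidean norm
at most $\sum_i(1-4q)^{t-i}\tau_i\le\tau_t/(3q)=:\nu$. A standard Laplace
variable has moment generating function $(1-u^2)^{-1}\le e^{2u^2}$ for
$|u|\le1/2$. Hence $\E e^{\pm S/(2\nu)}\le e^{1/2}$. As
$\nu=\lambda_t/(180\log p)$, we get $\pr(|S|>\lambda_t/8)\le4p^{-11}$.

A union bound over the $pT\le p^3$ pairs $(t,j)$, together with
Assumption~\ref{as:model}(c), finishes the proof.
\end{proof}

\begin{lemma}\label{lem:conv}
Let Assumptions~\ref{as:bound} and \ref{as:model} hold, with $\bmin\ge\beta_*$.
On $\mathcal E$, recursion \eqref{eq:noisy} satisfies, for $1\le t\le T$:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $|y_i-x_i^\top\theta_{t-1}|\le R_t$ for all $i$;
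\item the set $\bar A_t=\gamma^*\cup\{j:|\bar z_{t,j}|>\lambda_t/2\}$ has fewer
than $m$ elements;
\item $\norm{\bar z_T-\beta}_\infty\le\lambda/2$, and $\supp(\theta_T)=\gamma^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_t=\theta_t-\Pi\zeta_t$ and $\bar A_0=\gamma^*$. We prove by induction that
\begin{equation}\label{eq:ind2}
|\bar A_t|<m,\qquad\supp(v_t)\subset\bar A_t,\qquad
\norm{v_t}_2\le\sqrt s\,\lambda_t/q .
\end{equation}
This holds at $t=0$, since $v_0=-\beta$ and $\lambda_0=\bmax$. Assume it at
$t-1$. Then
\[
\norm{\theta_{t-1}-\beta}_1\le\sqrt m\,\norm{v_{t-1}}_2+s\lambda_{t-1}/4
\le m\lambda_{t-1},
\]
which gives (i). No residual is clipped, so $\bar z_t-\zeta_t=Mv_{t-1}$. By
\eqref{eq:contr} and \eqref{eq:elem}, every $J$ with $|J|\le m$ satisfies
\begin{equation}\label{eq:JJ}
\norm{(\bar z_t-\zeta_t)_J}_2\le(1-4q)\norm{v_{t-1}}_2
\le(1-3q)\sqrt s\,\lambda_t/q .
\end{equation}
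Each $j\in\bar A_t\setminus\gamma^*$ has $|\bar z_{t,j}-\zeta_{t,j}|>\lambda_t/4$.
A set of $16s/q^2$ such indices would violate \eqref{eq:JJ}. Hence
$|\bar A_t|<s+16s/q^2\le m$, which is (ii).

The vectors $\cT_t(\bar z_t)$, $\cT_t(\zeta_t)$ and $\Pi\zeta_t$ are supported in
$\bar A_t$, and the last two are supported in $\gamma^*$. Taking $J=\bar A_t$ in
\eqref{eq:JJ} gives
\begin{equation}\label{eq:rec}
\norm{v_t}_2\le(1+q)(1-4q)\norm{v_{t-1}}_2+\norm{\cT_t(\zeta_t)-\Pi\zeta_t}_2 .
\end{equation}
The last term is at most $\sqrt s\,\lambda_t$. Therefore
$\norm{v_t}_2\le(1-2q)\sqrt s\,\lambda_t/q+\sqrt s\,\lambda_t$, and
\eqref{eq:ind2} follows.

For $t>T_0$ and $j\in\gamma^*$ we have
$|\zeta_{t,j}|\ge2\lambda/q-\lambda/4\ge(1+1/q)\lambda$. The last term of
\eqref{eq:rec} then vanishes, so $\norm{v_t}_2\le(1-3q)\norm{v_{t-1}}_2$. By the
choice of $T$, $\norm{v_{T-1}}_2\le\lambda/4$. The first inequality in
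\eqref{eq:JJ}, applied to singletons, gives
$\norm{\bar z_T-\zeta_T}_\infty\le\lambda/4$. Thus
$\norm{\bar z_T-\beta}_\infty\le\lambda/2$. Since $\bmin\ge8\lambda$, (iii)
follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Privacy.} By \eqref{eq:elem}, $R_t/\lambda_t\le2W/(q\beta_*)+2m\xmax$. So
\eqref{eq:n} implies \eqref{eq:key} when $C$ is large. Privacy now follows from
Lemmas~\ref{lem:ptr} and \ref{lem:stable}.

\emph{Running time.} The iteration costs $O(Tnp)$. Conditions (C1)--(C4) become
stronger as $k$ grows, so binary search finds $k(D)$ after testing $O(\log N)$
levels. At each level we test (C1) first. If it holds, the entries of $M$ needed
for (C2) cost $O(nmp)$ for each $t$. Each of the $p$ norm bounds amounts to two
tests of positive semidefiniteness, at cost $O(m^3)$.

\emph{Utility.} Apply Lemmas~\ref{lem:event} and \ref{lem:conv} with $\xi_t=0$,
so that $\bar z_t=z_t$. On $\mathcal E$ we have $\widehat\gamma(D)=\gamma^*$.
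Moreover $D$ is certified at level $N$, where $h=1$. Indeed (ii) gives (C1),
(ii) and \eqref{eq:contr} give (C2), (i) gives (C3), and (iii) gives (C4). As
$f(N)=1$, the algorithm returns $\gamma^*$ on $\mathcal E$. This event has
probability at least $1-2p^{-2}$, because $p\ge2m\ge544$. \qed

\subsection{Proof of Theorem \ref{thm:pure}}

\emph{Privacy.} Given $\theta_{t-1}$, each coordinate of $z_t$ has sensitivity at
most $\Delta_t=4\xmax R_t/(n\kappa_+)$. Step $t$ makes $m$ noisy selections and
$m$ Laplace releases, so it is $(3m\Delta_t/\tau_t,0)$-DP by
Section~\ref{sec:mech}. Summing a geometric series gives
\[
\sum_{t=1}^T\frac1{\lambda_t}\le\frac{q^{-1}+T-T_0+1}\lambda
\le\frac{C\log(2s)}{\beta_*}.
\]
By \eqref{eq:elem}, the total privacy parameter is
\[
\frac{720\,m\xmax\log p}{q\,n\kappa_+}\sum_{t=1}^T\frac{R_t}{\lambda_t}
\le\frac{Cs\xmax\log p}{n\kappa_+}
\Big(\frac{W\log(2s)}{\beta_*}+\xmax sL_*\Big).
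\]
This is at most $\varepsilon$ when the constant in \eqref{eq:npure} is large.

\emph{Running time.} Each step costs $O(np+mp)=O(np)$, as $s\le n$.

\emph{Utility.} The algorithm draws at most $(m+1)pT\le p^4$ Laplace variables.
A variable drawn at step $t$ exceeds $\lambda_t/8$ in absolute value with
probability at most $p^{-30}$. Suppose that none does and that $\mathcal E$
holds. This has probability at least $1-2p^{-2}$.

We claim that the iterates equal those of \eqref{eq:noisy}. If they agree at step
$t-1$, then $\bar z_t=z_t+\xi_t$. In every selection round, an index with
$|\bar z_{t,j}|>\lambda_t$ has noisy score above $3\lambda_t/4$. An index outside
$\bar A_t$ has noisy score at most $3\lambda_t/4$. So only members of $\bar A_t$
are chosen while an index of the first kind remains. Since $|\bar A_t|<m$, all
indices of the first kind are chosen, and $\theta_t=\cT_t(\bar z_t)$. This proves
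the claim, and Lemma~\ref{lem:conv}(iii) completes the proof. \qed

\subsection{Proof of the Lower Bound (Theorem \ref{thm:lower})}

Let $d$ be the largest power of two not exceeding $s-1$. Then $d\ge2$,
$d\ge s/2$ and $d-1\ge s/4$. Take $X$ from Lemma~\ref{lem:design}. Let the noise
have density
\[
\varphi(u)=\sigma^{-1}\cos^2\{\pi u/(2\sigma)\},\qquad|u|\le\sigma,
\]
which is centered and $\sigma$-sub-Gaussian. Write
$\varphi_a=\varphi(\cdot-a)$. The density is symmetric and unimodal with maximum
$1/\sigma$, and $\int\{(\sqrt\varphi)'\}^2=\pi^2/(4\sigma^2)$. Hence
\begin{equation}\label{eq:shift}
{\rm TV}(\varphi_a,\varphi_b)\le\frac{|a-b|}\sigma,\qquad
\int(\sqrt{\varphi_a}-\sqrt{\varphi_b})^2\le\frac{\pi^2(a-b)^2}{4\sigma^2}.
\end{equation}
Let $\beta^0$ equal $2\beta_*$ on the first block and on $s-1-d$ coordinates of
the third block, and zero elsewhere. Let $\cA$ be an algorithm as in the
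statement.

\paragraph{The privacy term.} For $l\in[d]$ put
$\beta^l=\beta^0+\beta_*(-He_l,e_l,0)$. The entries of $H$ are $\pm d^{-1/2}$, so
$\beta^l$ has exactly $s$ nonzero entries, all in $[\beta_*,3\beta_*]$. The
supports $\gamma_l$ of these vectors are distinct. Let $D_l$ be a dataset drawn
under $\beta^l$. Since $\pr(\cA(D_1)\ne\gamma_1)\le\alpha$, some $l\ne1$
satisfies
\begin{equation}\label{eq:rare}
\pr(\cA(D_1)=\gamma_l)\le\alpha/(d-1)\le4\alpha/s .
\end{equation}

As $H=H^\top$ and $H^2=I$, the vector $X(\beta^l-\beta^0)$ equals
$-\sqrt d\,\beta_*$ in the rows of type $l$, and zero in all other rows. Thus
$X\beta^l$ and $X\beta^1$ differ in at most $n/d$ rows, each time by
$\sqrt d\,\beta_*$. Couple the responses optimally, row by row. By
\eqref{eq:shift}, the number $Z$ of records in which $D_1$ and $D_l$ differ
satisfies
\[
\E Z\le\mu:=\frac{n\beta_*}{\sigma\sqrt d},\qquad\text{so}\qquad
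\pr(Z>4\mu)\le\frac14 .
\]
For a fixed dataset $D$ let $P(D)=\pr(\cA(D)=\gamma_l)$, and put
$\delta'=\delta/(e^\varepsilon-1)\le\delta/\varepsilon$. Privacy says that
$P(D)+\delta'\le e^\varepsilon\{P(D')+\delta'\}$ for neighbors. Iterating gives
$P(D_1)+\delta'\ge e^{-\varepsilon Z}P(D_l)$. Taking expectations and using
\eqref{eq:rare},
\[
\frac{4\alpha}s+\frac\delta\varepsilon
\ge e^{-4\varepsilon\mu}\Big(1-\alpha-\frac14\Big)\ge\frac12e^{-4\varepsilon\mu}.
\]
Let $\Lambda=\min\{\log(s/\alpha),\log(\varepsilon/\delta)\}\ge\log16$. Then
$e^{-4\varepsilon\mu}\le10e^{-\Lambda}\le e^{-\Lambda/6}$, because
$16^{5/6}>10$. Therefore
\begin{equation}\label{eq:lb1}
\beta_*\ge\frac{\sigma\sqrt d\,\Lambda}{24\,n\varepsilon}
\ge\frac{\sigma\sqrt s\,\Lambda}{34\,n\varepsilon}.
\end{equation}

\paragraph{The statistical term.} At least $p/2$ indices $j$ of the third block
lie outside $\supp(\beta^0)$. Let $P_j$ be the law of $y$ under
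$\beta^0+\beta_*e_j$. Define a product law $Q$ as follows. In the rows of
Lemma~\ref{lem:design}(a), $y_i-x_i^\top\beta^0$ has density $\varphi$. In the
other rows it has density $\bar\varphi=(\varphi_{\beta_*}+\varphi_{-\beta_*})/2$.
By \eqref{eq:shift},
\[
\chi^2(\varphi_{\pm\beta_*}\Vert\bar\varphi)
=\int\frac{(\varphi_{\beta_*}-\varphi_{-\beta_*})^2}
{2(\varphi_{\beta_*}+\varphi_{-\beta_*})}
\le\int(\sqrt{\varphi_{\beta_*}}-\sqrt{\varphi_{-\beta_*}})^2
\le\frac{\pi^2\beta_*^2}{\sigma^2}.
\]
Hence $\E_Q(dP_j/dQ)^2\le\exp(\pi^2n\beta_*^2/\sigma^2)$. For some $j$, the
algorithm returns $\supp(\beta^0)\cup\{j\}$ with probability at most $2/p$ under
$Q$. The Cauchy--Schwarz inequality gives
$(1-\alpha)^2\le(2/p)\exp(\pi^2n\beta_*^2/\sigma^2)$. For large $C_0$ we have
$p\ge9$, so $\pi^2n\beta_*^2/\sigma^2\ge\frac12\log p$. Together with
\eqref{eq:lb1}, this proves the theorem. \qed

\section{Proof of Auxiliary Results}

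\subsection{Proof of Lemma \ref{lem:ptr}}

The hypothesis, used in both directions, gives $|k(D)-k(D')|\le1$ for neighbors.
If $\widehat\gamma(D)\ne\widehat\gamma(D')$, both scores are zero and both
outputs are $\bot$. Otherwise the two outputs take the same two values. As $f$ is
increasing, it then suffices to show
\[
f(k+1)-f(k)\le(e^\varepsilon-1)\min\{f(k),1-f(k+1)\}+\delta\qquad(0\le k<N).
\]
For $k<N/2$ the minimum is $f(k)$. The left side equals
$(e^\varepsilon-1)f(k)+(e^\varepsilon-1)/\{2(e^{\varepsilon N/2}-1)\}$, and the
last term is at most $\delta$ by \eqref{eq:N}. The case $k\ge N/2$ follows from
$f(k)=1-f(N-k)$. \qed

\subsection{Proof of Lemma \ref{lem:design}}

Let $\Gamma$ be the standard Gaussian measure on $\R^d$. Let $g$ have law
$\Gamma$ conditioned on the symmetric convex set
\[
\mathcal K=\{u:\norm u_\infty\le3,\ \norm{Hu}_\infty\le3\}.
\]

\emph{The vector $g$ is sub-Gaussian.} Anderson's inequality \cite{And} states
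that $\Gamma(\mathcal K-a)\le\Gamma(\mathcal K)$ for every $a$. Hence
$\E e^{a^\top g}=e^{\norm a_2^2/2}\,\Gamma(\mathcal K-a)/\Gamma(\mathcal K)
\le e^{\norm a_2^2/2}$.

\emph{Its covariance is $\upsilon I$ with $1/2\le\upsilon\le1$.} Index the
coordinates by binary vectors, so that $H_{jk}=d^{-1/2}(-1)^{j\cdot k}$. A
translation $u_j\mapsto u_{j+a}$ only changes signs in $Hu$. A modulation
$u_j\mapsto(-1)^{a\cdot j}u_j$ only permutes $Hu$. Both therefore preserve the
law of $g$. Modulations force the off-diagonal covariances to vanish, and
translations make the variances equal. Their common value $\upsilon$ is at most
$1$ by the sub-Gaussian bound.

\v{S}id\'ak's inequality \cite{Sid} states that the Gaussian measure of an
intersection of symmetric slabs is at least the product of their measures. Thus
$\Gamma(\mathcal K)\ge0.9973^{2d}\ge e^{-0.006d}$. Gaussian laws maximize entropy
for a given covariance, so
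\[
\frac d2(\upsilon-1-\log\upsilon)\le{\rm KL}({\rm law}(g)\Vert\Gamma)
=\log\frac1{\Gamma(\mathcal K)}\le0.006d .
\]
This forces $\upsilon\ge1/2$.

\emph{Construction.} The rows in (a) number
$n_1=d\lfloor n/(2d)\rfloor\in[n/4,n/2]$. Draw the other
$n_2=n-n_1\in[n/2,3n/4]$ rows independently as $(g,Hg,\omega)$, where $\omega$ is
a uniform sign vector independent of $g$. All entries lie in $[-3,3]$. Let $G$
have the corresponding rows $(g/\sqrt\upsilon,\omega)$. These are independent,
isotropic and $\sqrt2$-sub-Gaussian. For such a matrix, \cite[Theorem~5.65]{Ver}
shows that if $n_2$ exceeds a large constant times $(K+d)\log p$, then with
positive probability
\[
\tfrac12n_2\norm u_2^2\le\norm{Gu}_2^2\le\tfrac32n_2\norm u_2^2
\quad\text{for all $(K+d)$-sparse $u$.}
\]
Fix such a realization. For a $K$-sparse vector $\theta=(a,b,c)$,
\[
\norm{X\theta}_2^2=n_1\norm a_2^2+\norm{G(\sqrt\upsilon(a+Hb),\,c)}_2^2,
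\]
and the argument of $G$ is $(K+d)$-sparse. Since
$\norm b_2^2\le2\norm a_2^2+2\norm{a+Hb}_2^2$, we obtain
\[
\frac{\norm{X\theta}_2^2}n\ge\frac{\norm a_2^2}4+\frac{\norm{a+Hb}_2^2}8
+\frac{\norm c_2^2}4\ge\frac{\norm\theta_2^2}{16}.
\]
In the other direction,
\[
\frac{\norm{X\theta}_2^2}n\le\frac{\norm a_2^2}2
+\frac98\big(2\norm a_2^2+2\norm b_2^2+\norm c_2^2\big)\le3\norm\theta_2^2 .
\]
This proves (c). \qed

\subsection{Proof of Corollaries \ref{cor:source} and \ref{cor:sharp}}

For Corollary~\ref{cor:source}, take $W=r+\xmax\bmax$, which bounds every
$|w_i|$. Let $\beta_*$ be the right side of the relevant signal condition. If
$s\beta_*>\bmax$, no model satisfies that condition, and we return $\bot$ without
reading the data. Otherwise $\xmax s\le W/\beta_*$, and
\[
sL_*=s\log(2s^2)+s\log\frac{\bmax}{s\beta_*}
\le\frac{\bmax}{\beta_*}\{2\log(2s)+1\}.
\]
So \eqref{eq:n}, respectively \eqref{eq:npure}, holds when the constant in the
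corollary is large. The requirement $\beta_*\ge e^{-p}\bmax$ follows from
$\kappa_-\le\xmax^2$ and $n,\varepsilon\le p$. Theorems~\ref{thm:main} and
\ref{thm:pure} now apply.

Part (a) of Corollary~\ref{cor:sharp} follows from Corollary~\ref{cor:source} and
$N\asymp\varepsilon^{-1}\log(\varepsilon/\delta)$. For part (b), apply
Theorem~\ref{thm:lower} with $K=2m$ and $\alpha=2p^{-2}$. Its models satisfy
$\norm\beta_1\le3s\beta_*\le\bmax$ and $|y_i|\le\sigma+3\bmax\le r$, so they
belong to the class. Also $\log(s/\alpha)\ge2\log p\ge(2/A)\log(\varepsilon/\delta)$.
The lower bound is therefore at least a constant multiple of $\rho$. \qed

\end{document}
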